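# Adversary-Robust Learning from Asynchronous Directional Derivatives at the Exact Resilience Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A server minimizes a smooth nonconvex function from stale, noisy directional derivatives. Each of $N$ workers has its own fixed directions, and up to $q$ workers are adversarial. Paul et al. (2026) proved almost-sure convergence under an $\ell_1$ null-space condition on the directions. Their rates are $O(n^{-1/4+\epsilon})$ with first-order feedback and $O(n^{-1/6+\epsilon})$ with zeroth-order feedback, with constants that blow up as the margin in this condition vanishes.

We show that convergence can be guaranteed if and only if the directions of every $N-2q$ workers span the space. Under this condition, we give a fully asynchronous method with rates $O(n^{-1/4})$ and $O(n^{-1/6})$ for a known horizon. Its leading terms contain no robustness margin and are those of a server that knows the honest workers. With first-order feedback, the margin appears only in an additive $\widetilde O(n^{-1/2})$ term, which we prove unavoidable. The method performs only $O(\log n)$ combinatorial searches in $n$ updates.

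## 1 Introduction

A server that trains a model on many machines may be unable to collect full gradients or to wait for every machine. It must then work with scalar reports, each describing the objective along one direction at an outdated point. If some machines lie, two questions arise. Which assignments of directions to workers make learning possible? When it is possible, how much do the liars slow it down?

Paul et al. (2026) study this model through FAR-SIGN, which takes signed steps based on moving averages of the reports. Let the columns of $A^{(w)}\in\mathbb R^{d\times m}$ be the directions of worker $w$. Their Theorems 2.3, 2.5 and 2.7 assume

$$
\eta:=\min_{|S|\le q}\ \min_{\|\nu\|=1}\Big(\sum_{w\notin S}\|A^{(w)\top}\nu\|_1-\sum_{w\in S}\|A^{(w)\top}\nu\|_1\Big)>0, \tag{NSP}
$$

and their rate bounds carry a factor $1/\eta$. The same condition underlies the mean-estimation results of Ganesh et al. (2023) and Roy et al. (2026). Other asynchronous robust methods receive full gradient vectors from each worker (Yang and Li, 2023; Dahan and Levy, 2024; Otsuka et al., 2026).

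For recovering a fixed vector, the exact condition is known to be $2q$-sparse observability (Fawzi et al., 2014; Shoukry and Tabuada, 2013). Gupta and Vaidya (2020) give a related condition on cost functions. Our threshold is sparse observability, and its necessity follows from the usual indistinguishability argument.

Decoding the moving averages at every step already reaches this threshold. However, it multiplies the rate by the decoder's noise amplification and needs a combinatorial search per step. Our main work is to move both costs into lower-order terms. Two earlier results are close in spirit. Mishra et al. (2015) prove an oracle-type guarantee for filtering a known linear Gaussian system under attack, and Regatti et al. (2020) learn worker weights from trusted data. We have neither a model of how the gradient evolves nor trusted data.

Our **key contributions** are the following.

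1. **Exact threshold.** Almost-sure convergence holds whenever every $N-2q$ workers span $\mathbb R^d$. Otherwise no algorithm can guarantee it.
2. **Rates with no margin in the leading term.** We remove the $\epsilon$-slack and give explicit leading constants that involve only the honest workers' directions.
3. **Lower bounds for every dictionary.** The margin-dependent term of the first-order rate is necessary. We also find, within a factor of ten, the error floor caused by workers whose objectives deviate from $f$.
4. **Amortized efficiency.** For every admissible dictionary, an update costs $O((mN)^2)$ operations, apart from logarithmically many searches. Under (NSP), linear programming can replace the searches.

**Table 1.** Here $p=mN$, and $\rho=1/4,\ 1/6,\ 1/2$ for first-order (FO), decoupled zeroth-order (DN) and coupled zeroth-order (CN) feedback.

| | FAR-SIGN | This paper |
|---|---|---|
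| Condition on directions | (NSP), sufficient | spanning, necessary and sufficient |
| Staleness dominated | pathwise | in distribution |
| Horizon-free rate | $n^{-\rho+\epsilon}$ | $n^{-\rho}\log^3n$ |
| Known-horizon rate | not stated | $n^{-\rho}$ |
| Margin in leading term | $1/\eta$ | none (FO and DN, known horizon) |
| Operations per update | $O(d)$ | $O(p^2)$, amortized |

## 2 Problem Setup, Proposed Algorithm, and Main Results

### 2.1 Problem Setup

Number the $p=mN$ worker-direction pairs by $j\in[p]$, and let $I_w$ be the pairs of worker $w$. The directions form the dictionary $A=[a_1\cdots a_p]$. After a common rescaling, $\|a_j\|\le1$. Unmarked norms are Euclidean or spectral, and $B_j$ is column $j$ of a matrix $B$.

For a set $S$ of workers, $A_S$ and $u_S$ keep the columns or entries belonging to $S$, and we write $j\in S$ for those pairs. The honest set $H$ is fixed and unknown, with $|H|\ge N-q$. Define

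$$
\gamma:=\min_{|S|=N-2q}\ \min_{\|\nu\|=1}\|A_S^\top\nu\|,
$$

with $\gamma:=0$ if $N\le2q$. Thus $\gamma>0$ exactly when every $N-2q$ workers span $\mathbb R^d$.

At time $k$, one pair $J_k$ sends a report $Y_k$. An honest worker $w$ computes it at the stale point $x_{k-\tau_k^{(w)}}$, while an adversary sends any real number. The algorithm uses each report twice, and we call the second copy $Z_k$. Only in Theorem 2.6(a) is $Z_k$ a separate measurement.

### 2.2 Proposed Algorithm

**Algorithm 1 (RED: regress, then decode).** The inputs are $x_0$, stepsizes $\alpha_k$, nonincreasing stepsizes $\beta_k\le1/(8p)$, nondecreasing truncation levels $R_k$, and a decoder. Start from $y_0=0\in\mathbb R^p$, $P_{-1}=I_p$ and $Q_{-1}=0$. At time $k$, let $j=J_k$ and let $\mathbf 1_j$ be the $j$th coordinate vector.

1. **Truncate** $Y_k,Z_k$ to $[-R_k,R_k]$, obtaining $\bar Y_k,\bar Z_k$.
2. **Regress.** Set $z_k=y_k+p(\bar Z_k-y_k(j))\mathbf 1_j$ and
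$$P_k=P_{k-1}+y_ky_k^\top,\qquad Q_k=Q_{k-1}+z_ky_k^\top,\qquad u_k=Q_kP_k^{-1}y_k.$$
3. **Decode** $u_k$ into $\hat g_k\in\mathbb R^d$.
4. **Move** to $x_{k+1}=x_k-\alpha_k\hat g_k/\|\hat g_k\|$, with $0/0=0$, and send $x_{k+1}$ to the reporting worker.
5. **Average.** Set $y_{k+1}=y_k+p\beta_k(\bar Y_k-y_k(j))\mathbf 1_j$.

The *direct variant* replaces step 2 by $u_k=y_k$.

**Key features.** The server updates on every arrival and holds no reference data. Step 5 is the averaging step of FAR-SIGN. Step 2 fits the best linear predictor of fresh reports from the averages, so it competes with predictors that ignore the adversaries. The fit combines the vectors $z_i$ with scalar weights, which keeps corruption in the adversarial coordinates. The decoder therefore amplifies only the estimation error of the fit.

A decoder computes $\hat g_k$ from $u_0,\dots,u_k$. We call it *$\kappa_n$-stable* if, on every run and for all $\bar g_0,\dots,\bar g_{n-1}\in\mathbb R^d$,

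$$
\sum_{k<n}\|\hat g_k-\bar g_k\|^2\le\kappa_n^2\Big(p+\sum_{k<n}\|(u_k-A^\top\bar g_k)_H\|^2\Big). \tag{1}
$$

**Proposition 2.1 (Decoders).** *Let $\gamma>0$, $n\ge2$ and $R_{n-1}\le(n+1)^2$.*

*(a) Exhaustive least-squares decoding has $\kappa_n=2/\gamma$.*

*(b) A lazy decoder has $\kappa_n=O(\gamma^{-1}\sqrt{p\log(pn)})$. With it, $n$ updates of RED take*
$$O\Big(np^2+\tbinom Nq p^4\log(pn)\Big)$$
*arithmetic operations.*

*(c) Under (NSP), $\ell_1$ decoding, which is a linear program, has $\kappa_n=2\sqrt p/\eta$.*

### 2.3 Main Results: Convergence, Rates, and Lower Bounds

Let $\mathcal F_k$ contain the history before time $k$ and the staleness values $\tau_k^{(w)}\in\{0,\dots,k\}$. Write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments conditional on $\mathcal F_k$.

**Assumption 1 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta\in(0,\infty)$.

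**Assumption 2 (Arrivals and staleness).** For $j\in H$, $\Pr(J_k=j\mid\mathcal F_k)=1/p$. There is a nonnegative integer random variable $\tau$ with $\mathbb E\tau^2<\infty$ such that $\Pr(\tau_k^{(w)}\ge l)\le\Pr(\tau\ge l)$ for all $k,l$ and all honest $w$.

**Assumption 3 (Feedback).** Given $\mathcal F_k$, the reports $Y_{k,j},Z_{k,j}$ that an honest pair $j\in I_w$ would send are independent of $J_k$. With $x=x_{k-\tau_k^{(w)}}$, one of the following holds.

- **FO:** $Y_{k,j}=a_j^\top\widetilde\nabla f(x)$. Worker $w$'s stochastic gradient satisfies $\mathbb E_k\widetilde\nabla f(x)=\nabla f(x)$ and $\mathbb E_k\|\widetilde\nabla f(x)-\nabla f(x)\|^2\le\sigma^2$, with $\sigma>0$.
- **DN:** $Y_{k,j}=[f(x+\lambda_ka_j)+\zeta^+-f(x-\lambda_ka_j)-\zeta^-]/(2\lambda_k)$, where $\mathbb E_k\zeta^\pm=0$ and $\mathbb E_k(\zeta^\pm)^2\le K$, with $K>0$.
- **CN:** as DN, with $\zeta^+=\zeta^-$.

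The report $Z_{k,j}$ has the same form, with radius $\mu_k$. Unless stated otherwise, $Z_{k,j}=Y_{k,j}$ and $\mu_k=\lambda_k$.

**Assumption 4 (Spanning).** $\gamma>0$.

**Remark 2.2.** Assumptions 1–3 cover the model of Paul et al. They require $\tau_k^{(w)}\le\tau$ on almost every path, which excludes independent geometric delays. Assumption 2 allows them.

Condition (NSP) implies Assumption 4. If $\gamma=0$, some unit $\nu$ is seen only by workers in $S_1\cup S_2$, for disjoint sets of size at most $q$. Then (NSP) cannot hold for both $S_1$ and $S_2$. Section 4 shows that the implication is strict.

In the next three theorems, Assumptions 1–4 hold, the decoder is any of those in Proposition 2.1, and the bounds are uniform over the adversaries' strategies.

**Theorem 2.3 (Almost-sure convergence).** *Let $\rho=1/4,\ 1/6,\ 1/2$ for FO, DN and CN respectively. With $t=k+2$, run RED with*
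$$
\alpha_k=\frac{t^{\rho-1}}{\log^3t},\qquad \beta_k=\frac{t^{2\rho-1}}{8p},\qquad\lambda_k=t^{-\rho},\qquad R_k=t^2 .
$$
*Then $\nabla f(x_k)\to0$ almost surely. If $f$ is coercive, then almost surely $(x_k)$ is bounded and converges to the set of stationary points. In the same run,*
$$
\frac{\sum_{k<n}\alpha_k\mathbb E\|\nabla f(x_k)\|_1}{\sum_{k<n}\alpha_k}=O(n^{-\rho}\log^3n).
$$

This schedule uses no knowledge of $f$ or of the noise level. For a known horizon $n\ge2$, we choose an accuracy $\varepsilon$ and use

$$
\alpha=\frac{\Delta}{n\varepsilon},\qquad\beta=\frac{L\Delta}{n\varepsilon^2},\qquad R=n^2. \tag{2}
$$

We take $n$ large enough that $\beta\le1/(8p)$, and write $G_n:=\frac1n\sum_{k<n}\mathbb E\|\nabla f(x_k)\|$. For a matrix $W$ with $WA_H^\top=I_d$, define

$$
v(W):=p\sum_{w\in H}\Big\|\sum_{j\in I_w}\|W_j\|^2a_ja_j^\top\Big\|.
$$

**Theorem 2.4 (First-order rate).** *Suppose some $W$ with $WA_H^\top=I_d$ has $v(W)\le v$. The server knows $v$, but neither $H$ nor $W$. Under FO, run RED with (2) and $\varepsilon=(L\Delta\sigma^2v/n)^{1/4}$. Then*
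$$
G_n\le6\Big(\frac{L\Delta\sigma^2v}{n}\Big)^{1/4}+C(1+\kappa_n)\sqrt{\frac{\log n}{n}},
$$
*where $C$ depends only on $p,L,\Delta,\sigma,v,\|W\|_F$ and $\mathbb E\tau^2$.*

**Remark 2.5.** A server that knew $H$ could discard adversarial reports and run SGD with the unbiased estimate $pW_{J_k}Y_k$. The oracle noise contributes variance up to $\sigma^2v(W)$ to this estimate. The standard SGD bound (Ghadimi and Lan, 2013) then has leading term of order $(L\Delta\sigma^2v(W)/n)^{1/4}$. RED matches it up to an absolute constant, for the best $W$.

The choice $v=\max_H\min_Wv(W)$ is always valid. It depends on what remains after deleting $q$ workers, whereas $\gamma$ depends on what remains after deleting $2q$.

Let $M_H:=A_HA_H^\top/p$.

**Theorem 2.6 (Zeroth-order rates).**

*(a) Under DN, let $v_1\ge\operatorname{tr}M_H^{-1}$ and $v_2\ge\|M_H^{-1}\|$. Run RED with (2) and*
$$
\varepsilon=\Big(\frac{L^3\Delta Kv_1v_2}{n}\Big)^{1/6},\qquad\lambda=\frac{\varepsilon}{L\sqrt{v_2}},\qquad\mu=\Big(\frac{\log n}n\Big)^{1/4},
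$$
*so that each arrival carries two difference quotients. Then*
$$
G_n\le7\Big(\frac{L^3\Delta Kv_1v_2}{n}\Big)^{1/6}+C(1+\kappa_n)\Big(\frac{\log n}{n}\Big)^{1/4}.
$$
*The direct variant needs only one quotient and gives $G_n\le C(1+\kappa_n)n^{-1/6}$.*

*(b) Under CN, the direct variant with (2), $\varepsilon=(8pL\Delta/n)^{1/2}$ and $\lambda=\varepsilon/L$ gives $G_n\le C(1+\kappa_n)n^{-1/2}$.*

*Here $C$ depends only on $p,L,\Delta,\mathbb E\tau^2$ and, in (a), on $K,v_1,v_2$.*

The next theorem applies to arbitrary randomized algorithms, which may choose their query points and radii freely. Arrivals are uniform and there are no delays.

**Theorem 2.7 (Lower bounds).** *Fix a dictionary and an algorithm with output $\hat x$ after $n$ reports. Each statement below holds for some coercive quadratic satisfying Assumption 1 and some attack by at most $q$ workers.*

*(a) If $\gamma=0$, then $\mathbb E\|\nabla f(\hat x)\|\ge\sqrt{2L\Delta}$, even with noise-free feedback of either order. Likewise, on some such instance the iterates converge to the stationary point with probability at most $1/2$.*

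*(b) If $\gamma>0$ and the directions have unit norm, then under FO with Gaussian noise,*
$$
\mathbb E\|\nabla f(\hat x)\|\ge\frac12\min\Big\{\sqrt{2L\Delta},\ \frac{\sigma}{2\gamma\sqrt n}\Big\}.
$$

**Remark 2.8.** By (a), Assumption 4 is necessary as well as sufficient. By (b), the second term of Theorem 2.4, with decoder (a) or (b), has the right dependence on $\gamma$ and $n$ up to logarithms.

Paul et al. leave heterogeneous objectives open. For bounded deviations from the target $f$, the same $\gamma$ determines the answer.

**Corollary 2.9 (Deviating objectives).** *Keep Assumptions 1–4 with FO feedback, except that honest worker $w$ samples gradients of $f_w$, where*
$$\sum_{w\in H}\sup_x\|A^{(w)\top}(\nabla f_w(x)-\nabla f(x))\|^2\le\chi^2 .$$
*The direct variant, with decoder (a) and the parameters of Theorem 2.4, gives $G_n\le10\chi/\gamma+O(n^{-1/4})$. No algorithm can guarantee $\mathbb E\|\nabla f(\hat x)\|<\min\{\sqrt{2L\Delta},\chi/\gamma\}$.*

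## 3 Outline of Proofs of Main Results

Write $g_k=\nabla f(x_k)$ and $e_k=(y_k-A^\top g_k)_H$. The upper bounds take four steps, which the appendices carry out in full.

*Step 1 (An ideal estimator).* If $H$ were known, the server could use $W(y_k)_H=g_k+We_k$. Each move has length at most $\alpha_k$, so this estimator tracks $g_k$ to accuracy $O(\varepsilon)$ however the adversaries steer the iterates.

*Step 2 (Regression competes with it).* Let $\bar g_k$ be the fit that step 2 of RED would produce with the true gradients as labels. On every path, its total squared error exceeds that of the ideal estimator by at most $\|W\|_F^2$.

*Step 3 (The fit can be decoded).* The fit is linear in its labels. Hence $(u_k)_H$ equals $A_H^\top\bar g_k$ plus fitted noise and bias. Under FO, their expected total squared size over $n$ steps is $O(\log n)$, compared with order $\sqrt n$ for the tracking error. Only the smaller quantity is multiplied by $\kappa_n^2$.

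*Step 4 (Descent).* A normalized step lowers $f$ by $\alpha_k\|g_k\|$, up to the estimation error and a second-order term. Summing gives the rates, and summability of the errors gives almost-sure convergence.

## 4 Examples

**FAR-SIGN can diverge where RED converges.** Take $d=2$, $m=1$, $N=4$, $q=1$, and unit directions at angles $0,\theta,2\theta,\pi/2$, with $0<\theta<1/3$. Any two are independent, so Theorem 2.3 applies.

Let worker 4 always report $-1$, and run FAR-SIGN with averaging weights in $(0,1]$. After this worker's first report, each of its arrivals raises the second coordinate by $\alpha_k$. The other arrivals lower it by at most $0$, $\theta\alpha_k$ and $2\theta\alpha_k$. The mean drift is therefore at least $(1-3\theta)\alpha_k/4$. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, the martingale part converges and the iterates diverge almost surely, for every $f$.

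**A vanishing margin.** Use instead the angles $0,\theta,\pi/2,\pi/2+\theta$. Testing coordinate vectors gives $\eta\le\theta$ and $\gamma\le\theta$. Yet any three directions contain an orthonormal pair, which yields $v(W)=8$ and $\|W\|_F^2=2$. Neither the leading term of Theorem 2.4 nor its constant $C$ changes as $\theta\to0$.

**Fewest workers.** Counting dimensions shows that $\gamma>0$ requires $m(N-2q)\ge d$, and directions in general position attain this bound. For $m=1$, it suffices to have $N=d+2q$.

Condition (NSP) needs more. If $\ell_1$ minimization with an $r\times N$ matrix recovers every $2s$-sparse vector, then $r\ge s\log(N/(4s))/\log9$ (Foucart and Rauhut, 2013, Theorem 10.11). For $m=1$, (NSP) is the null-space property of order $q$ for a matrix whose kernel is the range of $A^\top$. The bound thus applies with $r=N-d$ and $s=\lfloor q/2\rfloor$. For $q=2$ and large $d$, no dictionary with $d+4$ workers satisfies (NSP), while almost every one satisfies Assumption 4.

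**Coordinate directions.** If $A^{(w)}=I_d$ and $q<N/2$, then $W_j=a_j/|H|$ gives $v(W)=dN/|H|<2d$. The leading term is at most $6(2dL\Delta\sigma^2/n)^{1/4}$, for all such $N$ and $q$.

## 5 Conclusion and Future Work

A spanning condition decides exactly when robust learning from asynchronous directional derivatives is possible. When it holds, the robustness margin and the combinatorial search affect only lower-order terms under FO and DN.

Several limitations remain. RED stores $O(p^2)$ numbers, and its lower-order constants grow with $p$, so the leading terms may dominate only at long horizons. The explicit rates need the problem parameters for tuning. The leading constants match a natural informed method, but we do not prove that they are minimax for each dictionary. Arbitrary arrival orders and an empirical evaluation are left open.

## Appendix A Mathematical Preliminaries

For a random sequence $c$, let
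$$\|c\|_{(n)}:=\Big(\frac1n\sum_{k<n}\mathbb E\|c_k\|^2\Big)^{1/2}.$$
This satisfies the triangle inequality. Step 5 of RED takes convex combinations, so $|y_k(j)|\le R_k$.

### A.1 Online Least Squares

For a vector sequence $c$, define
$$
(\mathcal Rc)_k:=\sum_{i\le k}c_i\,y_i^\top P_k^{-1}y_k,\qquad h_k:=y_k^\top P_k^{-1}y_k,\qquad\Lambda_n:=p\log(1+nR_{n-1}^2).
$$
Thus $u=\mathcal Rz$. The weights $y_i^\top P_k^{-1}y_k$ are $\mathcal F_k$-measurable. They lie in $[-1,1]$ by Cauchy–Schwarz, because $P_k\succeq y_iy_i^\top$ for $i\le k$.

Part (a) below is the be-the-leader inequality (Kalai and Vempala, 2005). Part (b) is the log-determinant bound of online regression (Vovk, 2001; Azoury and Warmuth, 2001).

**Lemma A.1.**

*(a) On every path and for every matrix $B$,*
$$\sum_{k<n}\|c_k-(\mathcal Rc)_k\|^2\le\|B\|_F^2+\sum_{k<n}\|c_k-By_k\|^2 .$$
*In particular, $\|\mathcal Rc\|_{(n)}\le2\|c\|_{(n)}$.*

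*(b) $\sum_{k<n}h_k\le\Lambda_n$.*

*(c) If each $c_k$ is square-integrable and $\mathcal F_{k+1}$-measurable, with $\mathbb E_kc_k=0$, then*
$$\mathbb E\sum_{k<n}\|(\mathcal Rc)_k\|^2\le2\,\mathbb E\sum_{k<n}h_k\|c_k\|^2 .$$

*Proof.* (a) Let $\Phi_k(B)=\|B\|_F^2+\sum_{i\le k}\|c_i-By_i\|^2$. Its minimizer is $B^{[k]}=\sum_{i\le k}c_iy_i^\top P_k^{-1}$, and $B^{[k]}y_k=(\mathcal Rc)_k$. Hence
$$\min\Phi_k\ge\min\Phi_{k-1}+\|c_k-(\mathcal Rc)_k\|^2 .$$
Sum over $k$, using $\min\Phi_{-1}=0$. The last claim follows by taking $B=0$.

(b) We have $h_k=1-\det P_{k-1}/\det P_k\le\log(\det P_k/\det P_{k-1})$. The sum is at most $\log\det P_{n-1}\le p\log(\operatorname{tr}P_{n-1}/p)\le\Lambda_n$.

(c) Expanding (a) with $B=0$ gives $\sum\|(\mathcal Rc)_k\|^2\le2\sum\langle c_k,(\mathcal Rc)_k\rangle$. The vector $(\mathcal Rc)_k-h_kc_k$ is $\mathcal F_k$-measurable, so its inner product with $c_k$ has mean zero. ∎

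### A.2 Proof of Proposition 2.1

For a set $S$ of $N-q$ workers, let $D_Su$ minimize $\|(u-A^\top g)_S\|$ over $g$. The minimum equals $\|\Pi_Su\|$ for an orthogonal projection $\Pi_S$ on $\mathbb R^p$.

Put $\delta_k=\|(u_k-A^\top\bar g_k)_H\|$. Fix $H'\subseteq H$ with $N-q$ workers, so that $\|\Pi_{H'}u_k\|\le\delta_k$. Since $|S\cap H|\ge N-2q$,

$$
\gamma\|D_Su_k-\bar g_k\|\le\|A_{S\cap H}^\top(D_Su_k-\bar g_k)\|\le\|\Pi_Su_k\|+\delta_k. \tag{3}
$$

Ties below are broken by a fixed measurable rule.

(a) Choose $S$ to minimize $\|\Pi_Su_k\|$, and output $D_Su_k$. The right side of (3) is at most $2\delta_k$.

(b) We borrow the determinant-doubling rule of Abbasi-Yadkori et al. (2011). Maintain $\Sigma_k=I+\sum_{i\le k}u_iu_i^\top$. Perform a search at time $0$, and whenever $\det\Sigma_k$ exceeds twice its value at the previous search. A search replaces $S$ by a minimizer of $\operatorname{tr}(\Pi_S\Sigma_k)$. At every time, output $D_Su_k$.

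For $k<n$ we have $\|z_k\|\le3pR_{n-1}$, and hence $\|u_k\|\le3pnR_{n-1}$ in both variants. The number of searches is therefore at most
$$T_n:=1+p\log_2(1+9p^2n^3R_{n-1}^2)=O(p\log(pn)).$$

Suppose a search at time $l$ selects $S$, and there is no further search up to time $l'<n$. Then $\Sigma_{l'}\succeq\Sigma_l$ and $\det\Sigma_{l'}\le2\det\Sigma_l$. The eigenvalues of $\Sigma_l^{-1/2}\Sigma_{l'}\Sigma_l^{-1/2}$ are at least $1$ and have product at most $2$. Thus $\Sigma_{l'}\preceq2\Sigma_l$, and
$$
\sum_{k=l}^{l'}\|\Pi_Su_k\|^2\le\operatorname{tr}(\Pi_S\Sigma_{l'})\le2\operatorname{tr}(\Pi_S\Sigma_l)\le2\operatorname{tr}(\Pi_{H'}\Sigma_l)\le2\Big(p+\sum_{k<n}\delta_k^2\Big).
$$
Square (3) and sum over these intervals. This gives (1) with $\kappa_n^2=6T_n/\gamma^2$.

A search costs $O(\binom Nqp^3)$ operations. Everything else costs $O(p^2)$ per update, using $d\le p$ and rank-one updates of the inverses and the determinant.

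(c) This is the decoder of Candès and Tao (2005). Let $\hat g_k$ minimize $\|u_k-A^\top g\|_1$. Put $r=u_k-A^\top\bar g_k$ and $c=A^\top(\hat g_k-\bar g_k)$. From $\|r-c\|_1\le\|r\|_1$ and the triangle inequality,
$$\eta\|\hat g_k-\bar g_k\|\le\|c_H\|_1-\|c_{H^c}\|_1\le2\|r_H\|_1\le2\sqrt p\,\delta_k .$$
This proves (1). ∎

## Appendix B Proof of Almost-Sure Convergence

Sections B.1–B.3 apply to every schedule in Section 2.3. The constant $C$ may change from line to line and never depends on $n$, $\gamma$ or the decoder. Under FO, read $\lambda_k=\mu_k=0$.

### B.1 Bias and Variance of Honest Reports

For $j\in H$, define
$$b_k(j)=\mathbb E_k\bar Y_{k,j}-a_j^\top g_k,\qquad b_k'(j)=\mathbb E_k\bar Z_{k,j}-a_j^\top g_k .$$
Let $s_k^2$ be $\sigma^2$, $K/\lambda_k^2$ or $0$ under FO, DN or CN. Define $s_k'^2$ in the same way with $\mu_k$. Truncation is 1-Lipschitz, so $\operatorname{Var}_k\bar Y_{k,j}\le\operatorname{Var}_kY_{k,j}\le s_k^2$. Similarly $\operatorname{Var}_k\bar Z_{k,j}\le s_k'^2$.

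**Lemma B.1.** *We can write $b_k=b_k^{\rm fd}+b_k^{\rm rest}$, where $|b_k^{\rm fd}(j)|\le L\lambda_k/2$ and $\sum_{k<n}\mathbb E\|b_k^{\rm rest}\|^2\le C$. The same holds for $b_k'$ with $\mu_k$.*

*Proof.* Let $b_k^{\rm fd}(j)$ be the error of the noise-free difference quotient at the stale point, and zero under FO. Its bound follows from smoothness. The remaining bias comes from staleness and truncation. Every schedule has $\sum_{k<n}\alpha_k^2\le C$. For (2), this holds because $n\alpha^2=\Delta\beta/L$.

Staleness contributes at most $L\|x_k-x_{k-\tau_k}\|$ to an entry, where $\tau_k=\tau_k^{(w)}$. By Cauchy–Schwarz,
$$
\|x_k-x_{k-\tau_k}\|^2\le\sum_{l=1}^k\alpha_{k-l}^2\,\tau_k1\{\tau_k\ge l\}.
$$
The map $r\mapsto r1\{r\ge l\}$ is nondecreasing, so replacing $\tau_k$ by $\tau$ can only increase the expectation. The expected sum over $k<n$ is thus at most $\mathbb E\tau^2\sum_{k<n}\alpha_k^2\le C$.

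For truncation, use $(|y|-R)_+\le y^2/(4R)$. In every schedule, $k\le\sqrt{R_k}$, the radii are at most $C$, and $s_k^2,s_k'^2\le C\sqrt{R_k}$. Also $\|g_0\|^2\le2L\Delta$ and $(\sum_{i<k}\alpha_i)^2\le Ck$. Hence
$$
\mathbb E_kY_{k,j}^2\le\Big(\|g_0\|+L\sum_{i<k}\alpha_i+L\lambda_k\Big)^2+s_k^2\le C\sqrt{R_k}.
$$
The squared truncation bias is at most $C/R_k$, and $\sum_{k<n}1/R_k\le1$. The argument for $Z$ is identical. ∎

### B.2 Tracking

For $j\in H$, the variable $p1\{J_k=j\}(\bar Y_{k,j}-y_k(j))$ has conditional mean $b_k(j)-e_k(j)$. Let $\xi_k(j)$ be its centered version. Then
$$
e_{k+1}=(1-\beta_k)e_k+\beta_k\xi_k+\beta_kb_k-A_H^\top(g_{k+1}-g_k).
$$
Before centering, at most one entry is nonzero. So, for any fixed matrix $B$,

$$
\mathbb E_k\|B\xi_k\|^2\le p\sum_{j\in H}\|B_j\|^2\big(\operatorname{Var}_kY_{k,j}+(b_k(j)-e_k(j))^2\big). \tag{4}
$$

Apply the pathwise inequality $\|c+c'\|^2\le\|c\|^2/(1-\beta_k)+\|c'\|^2/\beta_k$ to $Be_{k+1}$, with $c=(1-\beta_k)Be_k+\beta_kB\xi_k$. Using $\mathbb E_k\xi_k=0$, $\beta_k\le1/2$ and $\|g_{k+1}-g_k\|\le L\alpha_k$, we get

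$$
\mathbb E_k\|Be_{k+1}\|^2\le(1-\beta_k)\|Be_k\|^2+2\beta_k^2\mathbb E_k\|B\xi_k\|^2+2\beta_k\|Bb_k\|^2+\frac{2\|BA_H^\top\|^2L^2\alpha_k^2}{\beta_k}. \tag{5}
$$

Define
$$
r_k:=2p^2\beta_k^2s_k^2+3\beta_k\|b_k\|^2+\frac{2pL^2\alpha_k^2}{\beta_k},\qquad\Gamma_n:=2pL\Delta+\sum_{k<n}\mathbb Er_k .
$$

**Lemma B.2.** *We have $\|e\|_{(n)}^2\le2\Gamma_n/(n\beta_{n-1})$ and $\mathbb E\sum_{k<n}h_k\|e_k\|^2\le\Lambda_n\Gamma_n$.*

*Proof.* Take $B=I$ in (4) and (5). Since $\|A_H\|^2\le p$ and $4p\beta_k^2\le\beta_k/2$,
$$
\mathbb E_k\|e_{k+1}\|^2\le(1-\beta_k/2)\|e_k\|^2+r_k .
$$
Also $\|e_0\|^2\le2pL\Delta$. Summing and using $\beta_k\ge\beta_{n-1}$ proves the first claim.

For the second, let $U_k=\Lambda_n-\sum_{i<k}h_i$. By Lemma A.1(b), $U_k\in[0,\Lambda_n]$ for $k\le n$. Since $U_{k+1}$ is $\mathcal F_k$-measurable,
$$
\mathbb E[U_{k+1}\|e_{k+1}\|^2]\le\mathbb E[U_k\|e_k\|^2]-\mathbb E[h_k\|e_k\|^2]+\Lambda_n\mathbb Er_k .
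$$
Sum over $k<n$. ∎

### B.3 Error of the Decoded Gradient

**Proposition B.3.** *Let $WA_H^\top=I_d$ and $s'^2=\max_{k<n}s_k'^2$. RED satisfies*
$$
\|\hat g-g\|_{(n)}\le\|We\|_{(n)}+\frac{\|W\|_F}{\sqrt n}+\kappa_n\left[\sqrt{\frac pn}+4\sqrt p\,\|b'\|_{(n)}+\sqrt{\frac{2\Lambda_n(p^2s'^2+2p\Gamma_n)}n}\right]. \tag{6}
$$
*The direct variant satisfies*
$$
\|\hat g-g\|_{(n)}\le\kappa_n\big(\sqrt{p/n}+\|e\|_{(n)}\big). \tag{7}
$$

*Proof.* Inequality (7) follows from (1) with $\bar g=g$. For (6), put $\bar g=\mathcal Rg$.

Extend $W$ by zero columns on the adversarial pairs to a matrix $B$. Then $By_k=g_k+We_k$, and Lemma A.1(a) gives
$$
\|\bar g-g\|_{(n)}\le\|We\|_{(n)}+\|W\|_F/\sqrt n .
$$

Next, write $(z_k)_H=A_H^\top g_k+b_k'+\xi_k'$. Then $\mathbb E_k\xi_k'=0$ and, as in (4),
$$
\mathbb E_k\|\xi_k'\|^2\le p^2s'^2+2p\|b_k'\|^2+2p\|e_k\|^2 .
$$
Because $\mathcal R$ has scalar weights,
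$$
(u_k-A^\top\bar g_k)_H=(\mathcal Rb')_k+(\mathcal R\xi')_k .
$$
Lemma A.1(a) gives $\|\mathcal Rb'\|_{(n)}\le2\|b'\|_{(n)}$. Lemma A.1(b,c), Lemma B.2 and $h_k\le1$ give
$$
n\|\mathcal R\xi'\|_{(n)}^2\le2\Lambda_np^2s'^2+4pn\|b'\|_{(n)}^2+4p\Lambda_n\Gamma_n .
$$
By (1), $\|\hat g-\bar g\|_{(n)}$ is therefore at most the last term of (6). The triangle inequality completes the proof. ∎

We also use the descent inequality for normalized steps, as in Cutkosky and Mehta (2020). If $\hat g_k\ne0$, then
$$\langle g_k,\hat g_k/\|\hat g_k\|\rangle\ge\|\hat g_k\|-\|\hat g_k-g_k\|\ge\|g_k\|-2\|\hat g_k-g_k\| .$$
The final bound also holds when $\hat g_k=0$. By smoothness, on every path,

$$
f(x_{k+1})\le f(x_k)-\alpha_k\|g_k\|+2\alpha_k\|\hat g_k-g_k\|+\tfrac L2\alpha_k^2. \tag{8}
$$

### B.4 Proof of Theorem 2.3

*Step 1 (Estimation error).* In all three feedback models, $\beta_k^2s_k^2$, $\beta_k\lambda_k^2$ and $\alpha_k^2/\beta_k$ are $O(1/(k+2))$. Lemma B.1 gives $\Gamma_n=O(\log n)$, and Lemma B.2 then gives $\|e\|_{(n)}^2=O(n^{-2\rho}\log n)$.

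Moreover, $\|b'\|_{(n)}^2=O(n^{-2\rho}\log n)$ and $s'^2/n=O(n^{-2\rho})$. Both $\Lambda_n$ and $\kappa_n^2$ are $O(\log n)$. A left inverse $W$ exists by Assumption 4, so (6) yields
$$
\|\hat g-g\|_{(n)}=O(n^{-\rho}\log^{3/2}n).
$$

*Step 2 (Summability and rate).* On each dyadic block,
$$
\sum_{2^i\le k<2^{i+1}}\alpha_k\mathbb E\|\hat g_k-g_k\|\le\alpha_{2^i}2^{i+1}\|\hat g-g\|_{(2^{i+1})}=O((i+1)^{-3/2}).
$$
Thus $X:=\sum_k(2\alpha_k\|\hat g_k-g_k\|+L\alpha_k^2/2)$ has finite mean. Summing (8) gives
$$
\sum_k\alpha_k\|g_k\|\le\Delta+X,\qquad\sup_kf(x_k)\le f(x_0)+X .
$$
The stated rate follows from $\sum_{k<n}\alpha_k\ge n\alpha_{n-1}$ and $\|g_k\|_1\le\sqrt d\,\|g_k\|$.

*Step 3 (Convergence).* We have
$$\big|\|g_{k+1}\|^2-\|g_k\|^2\big|\le2L\alpha_k\|g_k\|+L^2\alpha_k^2 ,$$
which is summable almost surely. Hence $\|g_k\|$ converges. Its limit is zero because $\sum\alpha_k=\infty$ and $\sum\alpha_k\|g_k\|<\infty$.

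If $f$ is coercive, the iterates stay in a compact sublevel set. All their limit points are stationary, so their distance to the stationary set tends to zero. ∎

## Appendix C Proofs of the Convergence Rates

### C.1 Proof of Theorems 2.4 and 2.6

*Step 1 (Common estimates).* Schedule (2) satisfies
$$n\beta\varepsilon^2=L\Delta,\qquad L\alpha/\beta=\varepsilon,\qquad\alpha\le C/\sqrt n .$$
Summing (8) gives

$$
G_n\le\varepsilon+2\|\hat g-g\|_{(n)}+C/\sqrt n. \tag{9}
$$

The quantity $\beta s_k^2$ equals $\varepsilon^2/v$, $\varepsilon^2/v_1$ or $0$ under FO, DN or CN. Since $\lambda\le C\varepsilon$ and $n^{-1/2}\le C\varepsilon$, Lemma B.1 gives $\|b\|_{(n)}\le C\varepsilon$. Hence $\sum_{k<n}\mathbb Er_k\le Cn\beta\varepsilon^2$, and
$$
\Gamma_n\le C,\qquad\|e\|_{(n)}\le C\varepsilon .
$$
With (7) and (9), this proves both claims about the direct variant in Theorem 2.6.

*Step 2 (The ideal estimator).* Take $B=W$ in (5), sum the expectations, and divide by $n\beta$. Since $\|We_0\|^2=\|g_0\|^2\le2L\Delta$,
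$$
\|We\|_{(n)}^2\le4\varepsilon^2+2\beta\|W\xi\|_{(n)}^2+2\|Wb\|_{(n)}^2 .
$$
Let $V$ be a deterministic bound on $p\sum_{j\in H}\|W_j\|^2\operatorname{Var}_kY_{k,j}$. By (4) and Step 1,
$$\|W\xi\|_{(n)}^2\le V+p\|W\|_F^2\|b-e\|_{(n)}^2\le V+C\varepsilon^2 .$$
As $\beta\varepsilon^2=L\Delta/n$, we obtain

$$
\|We\|_{(n)}^2\le4\varepsilon^2+2\beta V+2\|Wb\|_{(n)}^2+C/n. \tag{10}
$$

*Step 3 (First-order feedback).* Let $\Xi_w$ be the conditional covariance of worker $w$'s stochastic gradient. Since $\operatorname{tr}\Xi_w\le\sigma^2$,
$$
\sum_{j\in I_w}\|W_j\|^2a_j^\top\Xi_wa_j\le\sigma^2\Big\|\sum_{j\in I_w}\|W_j\|^2a_ja_j^\top\Big\| .
$$
We may therefore take $V=\sigma^2v$, for which $\beta V=\varepsilon^2$.

Lemma B.1 gives $\|b\|_{(n)},\|b'\|_{(n)}\le C/\sqrt n$. By (10) and (6),
$$
\|\hat g-g\|_{(n)}\le\sqrt6\,\varepsilon+C(1+\kappa_n)\sqrt{(\log n)/n}.
$$
Substitute into (9) and use $1+2\sqrt6<6$. This proves Theorem 2.4.

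*Step 4 (Decoupled noise).* Take $W=(A_HA_H^\top)^{-1}A_H$. Then $pWW^\top=M_H^{-1}$, so $p\|W\|_F^2\le v_1$ and $p\|W\|^2\le v_2$. We may take $V=v_1K/\lambda^2$, and again $\beta V=\varepsilon^2$. Moreover,
$$\|Wb_k^{\rm fd}\|\le\sqrt{v_2}\,L\lambda/2=\varepsilon/2 ,$$
so $2\|Wb\|_{(n)}^2\le\varepsilon^2+C/n$. By (10), $\|We\|_{(n)}\le\sqrt7\,\varepsilon+C/\sqrt n$.

The bracket in (6) is at most
$$
C\left(\mu+\sqrt{\frac{\log n}{n\mu^2}}\right)=2C\Big(\frac{\log n}n\Big)^{1/4}.
$$
Substitute into (9) and use $1+2\sqrt7<7$. This proves Theorem 2.6(a). ∎

### C.2 Upper Bound in Corollary 2.9

The deviations add to $b_k$ a vector of norm at most $\chi$. The rest of Lemma B.1 is unchanged, except that $C$ now depends on $\chi$. Thus $\|b\|_{(n)}\le\chi+C/\sqrt n$.

Lemma B.2 gives $\|e\|_{(n)}^2\le6\|b\|_{(n)}^2+C\varepsilon^2$. By (7) and (9) with $\kappa_n=2/\gamma$,
$$G_n\le4\sqrt6\,\chi/\gamma+O(n^{-1/4}),$$
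and $4\sqrt6<10$. ∎

## Appendix D Proofs of the Lower Bounds

Translate so that $x_0=0$. Choose a set $S$ of $\max\{N-2q,0\}$ workers and a unit vector $\nu$ with $\|A_S^\top\nu\|=\gamma$. Split the other workers into $S_+$ and $S_-$, each of size at most $q$. For $0\le\delta\le\sqrt{2L\Delta}$, define
$$
f_\pm(x)=\frac L2\Big\|x\mp\frac\delta L\nu\Big\|^2 .
$$
Both satisfy Assumption 1, and $\|\nabla f_+(x)\|+\|\nabla f_-(x)\|\ge2\delta$ for every $x$.

In instance $\pm$, the objective is $f_\pm$. The workers in $S_\mp$ are adversarial and imitate honest workers for $f_\mp$. Only the workers in $S$ behave differently in the two instances. If $\mathrm{TV}$ is the total variation distance between the two laws of the transcript, then

$$
\max_\pm\mathbb E_\pm\|\nabla f_\pm(\hat x)\|\ge\delta(1-\mathrm{TV}). \tag{11}
$$

*Proof of Theorem 2.7(a).* Central differences are exact for quadratics, and $A_S^\top\nu=0$. Noise-free reports of either order are therefore identical in the two instances. Take $\delta=\sqrt{2L\Delta}$ in (11).

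The whole trajectory also has the same law in both instances. Convergence to $\delta\nu/L$ and convergence to $-\delta\nu/L$ are disjoint events, so one of them has probability at most $1/2$. ∎

*Proof of Theorem 2.7(b).* Use independent $\mathcal N(0,\sigma^2I/d)$ gradient noise. A report from $j\in S$ has variance $\sigma^2/d$, and its two possible means differ by $2\delta a_j^\top\nu$ at every query point. By the chain rule and $d\le p$, the Kullback–Leibler divergence between the transcripts is
$$
\frac np\sum_{j\in S}\frac{2d\delta^2(a_j^\top\nu)^2}{\sigma^2}\le\frac{2n\delta^2\gamma^2}{\sigma^2}.
$$
For $\delta=\min\{\sqrt{2L\Delta},\sigma/(2\gamma\sqrt n)\}$, this is at most $1/2$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and (11) applies. ∎

*Lower bound in Corollary 2.9.* Use noise-free feedback. In both instances, give the workers in $S$ the objective $L\|x\|^2/2$. Their total squared deviation is $\delta^2\gamma^2$, and $\mathrm{TV}=0$. Take $\delta=\min\{\sqrt{2L\Delta},\chi/\gamma\}$ in (11). ∎
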